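# $p$-Wasserstein gradient flows on converging spaces and the 3D to 1D limit of gas networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the limits of $p$-Wasserstein minimizing movement schemes when the underlying space varies and the time step tends to zero, without any curvature bound. Under a coercivity condition, which follows from uniform doubling and Poincaré inequalities, a subsequence of the schemes converges to a nonlinear diffusion equation. The Hamiltonian of this equation is a $\Gamma$-limit of Hopf–Lax energies. It is independent of the driving energy and the data, but it is not determined by the limit distance. We then prove that the gradient flows of a three-dimensional pipe network converge to the ISO3 gas model with Kirchhoff conditions, and we find the exact condition under which this survives a valve. Finally, we compute a continuum of different limits for a single corrugated pipe.

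## 1 Introduction

Optimal transport compares two mass distributions through the cheapest rearrangement of one into the other. On a compact metric space $(X,d)$, and for $1<p<\infty$, this gives the **Wasserstein distance**
$$W_p(\mu,\nu)^p=\min_{\pi\in\Pi(\mu,\nu)}\int d(x,y)^p\,d\pi(x,y).$$
Since the work of Jordan, Kinderlehrer and Otto [19], it has also served to construct evolutions. Given a reference measure $m$, an energy $\mathcal E(\rho)=\int (F(\rho)+V\rho)\,dm$ and a time step $\tau$, one iterates
$$\rho_{k+1}=\operatorname*{arg\,min}_{\rho}\Big\{\mathcal E(\rho)+\frac{W_p(\rho m,\rho_km)^p}{p\,\tau^{p-1}}\Big\}.\tag{JKO}$$
The limit $\tau\to0$ is the $W_p$ gradient flow of $\mathcal E$.

Gas networks lead to the case $p=3$ on a metric graph. After normalizing the friction coefficient, the flow in each pipe is described by
$$\partial_t\rho+\partial_s(\rho v)=0,\qquad \rho v|v|=-\partial_sP(\rho)-\rho\,\partial_sV,\tag{ISO3}$$
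with pressure law $P$ and gravitational potential $V$. Fazeny, Burger and Pietschmann [10] identified this system as the $W_3$ gradient flow for $F''(\rho)=P'(\rho)/\rho$. Real pipes are three-dimensional, so Burger, Fazeny, Mordant and Pietschmann [5] studied networks of radius $\varepsilon$ and proved that the static transport problem converges to the one on the graph. They name the convergence of the gradient flows as the eventual goal and leave it open.

Convergence of the spaces implies convergence of heat flows under a uniform lower Ricci bound [14, 15]. This does not apply here, since the entropy is not semiconvex on a branching graph [9]. Without curvature, the method of Sandier and Serfaty [23] requires lower bounds for speeds and slopes, and these can fail. Gao and Yip [12] showed that periodic Fokker–Planck equations converge to a gradient flow for a metric other than the Gromov–Hausdorff limit. Deng, Gao and Wang [8] homogenized the steps of the JKO scheme. On regular grids, Hraivoronska and Santambrogio [17] obtained the expected limit when the mesh size is much smaller than $\tau$. That minimizing movements along a sequence can depend on the relative size of $\tau$ is a theme of Braides [4]. The thin-tube limit of linear diffusion is classical [11], and doubly nonlinear equations on a fixed graph are treated in [21].

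We answer the question of [5] through a theorem about general sequences of spaces. It rests on the observation that (JKO) is exactly a semi-implicit Euler scheme for the convex nonlocal energy with density
$$h[u](x)=\sup_y\Big\{\frac{u(x)-u(y)}{\tau}-\frac{d(x,y)^p}{p\,\tau^p}\Big\}.$$
With $q=p/(p-1)$, the results are as follows.

- For a coercive sequence of spaces and time steps, every limit of the schemes solves $\partial_t\rho=\operatorname{div}\big(\rho\,\partial_\xi H(x,d(F'(\rho)+V))\big)$, where $H$ is a $\Gamma$-limit of the energies $h$. The schemes converge if and only if these energies do (Theorem 1).
- The limit is the gradient flow of the limit space whenever $\tau$ is much larger than the $W_p$ distance between the reference measures (Theorem 2). This threshold is sharp (Theorem 5).
- For the networks of [5], the schemes and the gradient flows converge to those of the graph, with no relation between $\tau$ and $\varepsilon$ (Theorem 3).
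- With a valve of radius $r$ and $q<3$, this remains true if and only if $(r+\tau^{1/q})^{3-q}\gg\varepsilon^2$ (Theorem 4). The distances converge for every $r$.

Several tools are borrowed. The link between the Hopf–Lax formula and Sobolev energies comes from [2, 3], and the localization of $\Gamma$-limits follows the pattern of [7]. The $L^1$-contraction of (JKO) is due to Jacobs, Kim and Tong [18]; see [20] for comparison principles with general costs. Our chain rule and uniqueness proof adapt [1] and [22].

## 2 Minimizing movements on metric measure spaces

### 2.1 Metric measure spaces

We write $\operatorname{lip}u(x)=\limsup_{y\to x}|u(y)-u(x)|/d(x,y)$ and $\operatorname{lip}_au(x)=\lim_{r\to0}\operatorname{Lip}(u|_{B(x,r)})$. A **PI space** is a compact geodesic space $X$ with a doubling probability measure $m$ such that
$$\frac1{m(B)}\int_B|u-u_B|\,dm\le Cr\Big(\frac1{m(CB)}\int_{CB}(\operatorname{lip}u)^q\,dm\Big)^{1/q}$$
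for all Lipschitz $u$ and all balls $B$ of radius $r$. Finite connected metric graphs are examples, as are closures of bounded Lipschitz domains with their intrinsic distance. We use the following facts; see [6, 16] for (S1)–(S3) and [2, Section 8] for (S4).

**(S1)** Up to a null set, $X$ is a countable disjoint union of Borel sets $U_i$ with Lipschitz maps $f_i:X\to\mathbb R^{k_i}$ that have the following property. For Lipschitz $\varphi$ and a.e. $x\in U_i$, there is a unique $d\varphi(x)\in\mathbb R^{k_i}$ with $\operatorname{lip}(\varphi-d\varphi(x)\cdot f_i)(x)=0$. For the norm $|\xi|=\operatorname{lip}(\xi\cdot f_i)(x)$ one has $|d\varphi|=\operatorname{lip}\varphi$ a.e.

**(S2)** The differential extends to $W^{1,q}(X)$. This space is separable and reflexive, embeds compactly in $L^q$, and contains $\operatorname{Lip}(X)$ as a dense subset. The chain rule holds, and $du=dv$ a.e. on $\{u=v\}$.

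**(S3)** For $u\in W^{1,q}(X)$ there are $L_j$-Lipschitz functions $\varphi_j$ with $L_j\to\infty$ and $L_j^q\,m(u\ne\varphi_j)\to0$.

**(S4)** For $u\in W^{1,q}(X)$ there are Lipschitz functions $\varphi_j$ with $\varphi_j\to u$ and $\operatorname{lip}_a\varphi_j\to|du|$ in $L^q$.

On graphs and domains, $du$ is the usual derivative.

An **energy** is given by a Lipschitz function $V$ and by $F\in C[0,\infty)\cap C^2(0,\infty)$ with $F''>0$ and $F'(\infty)=\infty$. We assume that either $F'(0+)=-\infty$ or $V=0$. This covers the isothermal gas with gravity and the polytropic gas without it. Let $F^*(r)=\sup_{z\ge0}\{rz-F(z)\}$ and $b=(F^*)'$. Then $b$ is continuous and nondecreasing, and it inverts $F'$ wherever $b>0$.

A **density** is a nonnegative $L^1$ function with positive integral. It is **regular** if it lies between two positive constants. In (JKO) we minimize among densities of equal mass.

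### 2.2 Hopf–Lax energies

In this subsection and the next, the space is any compact metric space with a probability measure $m$ of full support. For bounded Borel $u$, put
$$c_\tau(x,y)=\frac{d(x,y)^p}{p\tau^{p-1}},\qquad Q_\tau u(x)=\inf_y\{u(y)+c_\tau(x,y)\},\qquad h[u]=\frac{u-Q_\tau u}{\tau}\ge0.$$

**Lemma 1.**

1. The map $u\mapsto h[u](x)$ is convex and unchanged by adding constants, and $h[u]\le\operatorname{Lip}(u)^q/q$. If $G$ is nondecreasing and $1$-Lipschitz, then $h[G\circ u]\le h[u]$. Only points $y$ with $d(x,y)\le(p\operatorname{osc}u)^{1/p}\tau^{1/q}$ contribute to $h[u](x)$.
2. If $0\le\theta\le1$, $0\le u-v\le\eta$ and $K>0$, then
$$h\Big[\frac{\theta u+(1-\theta)v}{1+K\eta}\Big]\le\theta\, h[u]+(1-\theta)\,h[v]+K\eta\,h[\theta/K].$$
3. Let $\varphi$ be $L$-Lipschitz, let $\tau L^q/q\le\eta/2$, and let $\tilde u$ be the median of $\varphi-\eta$, $u$ and $\varphi+\eta$. Then $h[\tilde u]\le h[u]+\frac{L^q}q\mathbf 1_{\{|u-\varphi|>\eta/2\}}$.
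4. The function $w=\frac1\tau\int_0^\tau Q_su\,ds$ is Lipschitz and takes values in $[\inf u,\sup u]$. It satisfies $0\le u-w\le\tau h[u]$ and $(\operatorname{lip}w)^q/q\le h[u]$.

*Proof.* Part 1 follows from the definition and Young's inequality.

For part 2, let $w=\theta u+(1-\theta)v$. Then
$$w(x)-w(y)=\theta(x)\big(u(x)-u(y)\big)+(1-\theta(x))\big(v(x)-v(y)\big)+\big(\theta(x)-\theta(y)\big)(u-v)(y).$$
The last term is at most $K\eta\,(\tau h[\theta/K](x)+c_\tau(x,y))$. Bound the first two terms in the same way and divide by $1+K\eta$.

For part 3, the increment $\tilde u(x)-\tilde u(y)$ is a convex combination of the increments of $u$ and $\varphi$. Hence $h[\tilde u]\le\max\{h[u],L^q/q\}$. Suppose $|u-\varphi|(x)\le\eta/2$, so that $\tilde u(x)=u(x)$. For each $y$, either $\tilde u(y)\ge u(y)$ or $\tilde u(y)=\varphi(y)+\eta$. In the second case $\tilde u(x)-\tilde u(y)-c_\tau(x,y)\le\tau L^q/q-\eta/2\le0$. Thus $h[\tilde u](x)\le h[u](x)$.

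For part 4, the bounds on $w$ follow from $Q_\tau u\le Q_su\le u$. Replacing $u$ by its lower semicontinuous envelope does not change $Q_su$, so we may assume that minimizers exist. They lie within distance $Cs^{1/q}$ of $x$, which gives the integrable bound $\operatorname{Lip}(Q_su)\le Cs^{-1/q}$.

Let $D(s)$ be the largest distance from $x$ to a minimizer for $Q_su(x)$. Limits of minimizers are minimizers, so $\operatorname{lip}Q_su(x)\le(D(s)/s)^{p-1}$. Using the farthest minimizer as a competitor at later times gives $-\partial_sQ_su(x)\ge(D(s)/s)^p/q$ for a.e. $s$. By Fatou's lemma and Jensen's inequality,
$$\frac{(\operatorname{lip}w(x))^q}{q}\le\frac1\tau\int_0^\tau-\partial_sQ_su(x)\,ds\le h[u](x).\qquad\square$$

### 2.3 One step of the scheme

Write $\mathcal T(\rho,\sigma)=W_p(\rho m,\sigma m)^p/(p\tau^{p-1})$ and $Q=Q_\tau$.

**Lemma 2.** For every density $\rho$, the step (JKO) has a unique solution $\sigma=J\rho$. It has the form $\sigma=b(u-V)$ with $u$ continuous. For all continuous $\varphi$ and all densities $\rho'$,
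$$\int\varphi(\rho-\sigma)\,dm\le\mathcal T(\rho,\sigma)+\tau\int\rho\,h[\varphi]\,dm,\tag{1}$$
$$\mathcal T(\rho,\sigma)+\tau\int\rho\,h[u]\,dm\le\mathcal E(\rho)-\mathcal E(\sigma),\tag{2}$$
$$\|(J\rho-J\rho')_+\|_{1}\le\|(\rho-\rho')_+\|_{1}.\tag{3}$$

*Proof.* We minimize $\int F^*(u-V)\,dm-\int\rho\,Qu\,dm$ over continuous $u$. Replacing $u$ by $\max_y\{Qu(y)-c_\tau(\cdot,y)\}\le u$ preserves $Qu$, so we may restrict to an equi-Lipschitz family. On this family the functional is coercive: use $F^*(r)\ge zr-F(z)$ with $z=0$ and with $z>\int\rho\,dm$. Hence a minimizer $u$ exists. Put $\sigma=b(u-V)$.

Since $Q$ is concave, the first variation gives $\int\sigma(\varphi-u)\,dm\ge\int\rho\,(Q\varphi-Qu)\,dm$ for all $\varphi$. The choices $\varphi=u\pm1$ show that $\sigma$ and $\rho$ have equal mass. Kantorovich duality [24, Theorem 5.10] now yields
$$\mathcal T(\rho,\sigma)=\max_\varphi\int(\rho\,Q\varphi-\sigma\varphi)\,dm=\int(\rho\,Qu-\sigma u)\,dm .$$
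This proves (1), with equality for $\varphi=u$.

Since $u-V\in\partial F(\sigma)$, we have $\mathcal E(\sigma')-\mathcal E(\sigma)\ge\int u(\sigma'-\sigma)\,dm$, strictly unless $\sigma'=\sigma$. Taking $\sigma'=\rho$ gives (2). Adding $\mathcal T(\rho,\sigma')\ge\int(\rho\,Qu-\sigma'u)\,dm$ shows that $\sigma$ is the unique solution.

For (3), let $u'$ and $\sigma'$ belong to $\rho'$, and put $A=\{u>u'\}$ and $B=\{Qu>Qu'\}$. An optimal plan from $\rho$ to $\sigma$ is concentrated on pairs with $Qu(x)=u(y)+c_\tau(x,y)$. For such pairs, $y\in A$ implies $x\in B$, so $\int_A\sigma\le\int_B\rho$. For the plan from $\rho'$ to $\sigma'$, likewise, $x\in B$ implies $y\in A$, so $\int_B\rho'\le\int_A\sigma'$. Hence
$$\int(\sigma-\sigma')_+=\int_A(\sigma-\sigma')\le\int_B(\rho-\rho').\qquad\square$$

The densities $b(\lambda-V)$, $\lambda\in\mathbb R$, are fixed points of $J$. By (3), the iterates $\rho_k$ of a regular $\rho_0$ therefore stay between two positive constants, which depend only on the energy and the bounds on $\rho_0$. For $k\ge1$, the function of Lemma 2 is $u_k=F'(\rho_k)+V$.

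If $u_0=F'(\rho_0)+V$ is also continuous, then
$$\mathcal E(\rho_0)-\mathcal E(\rho_k)+c\|\rho_k-\rho_0\|_2^2\le\int u_0(\rho_0-\rho_k)\,dm\le Ck\tau\int h[2u_0]\,dm.\tag{4}$$
The first inequality is the strong convexity of $F$ on compact subsets of $(0,\infty)$. For the second, sum (1) with $\varphi=2u_0$, and bound the sum of the transport costs by (2) and the first inequality.

### 2.4 Continuity equations and gradient flows

Let $X$ be a PI space. A **Hamiltonian** is a function $H(x,\xi)$, measurable in $x$ and convex in $\xi$, with $\alpha|\xi|^q/q\le H\le|\xi|^q/q$ for some $\alpha>0$. We usually omit $x$.

**Definition 1.** An **$H$-flow** is a curve $\rho\in C([0,\infty);L^1(m))$ with values between two positive constants, such that $u=F'(\rho)+V$ lies in $L^q_{loc}([0,\infty);W^{1,q}(X))$ and
$$\int\varphi\,(\rho_{t_2}-\rho_{t_1})\,dm=-\int_{t_1}^{t_2}\!\!\int\rho_t\,\langle d\varphi,a_t\rangle\,dm\,dt\qquad\text{for all }\varphi\in W^{1,q}(X),\ t_1<t_2,\tag{5}$$
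for some measurable field $a_t\in\partial_\xi H(du_t)$.

The growth of $H$ gives $a\in L^p$ locally in time. For $H=|\xi|^q/q$ we speak of the **$W_p$ gradient flow** of $X$; Remark 1 justifies the name. On a graph with $p=3$, this is (ISO3) with $v=-a$, with continuous pressure and Kirchhoff's law at the vertices.

**Lemma 3 (Chain rule).** Let $\rho$ and $u$ have the regularity in Definition 1, and let (5) hold for some $a\in L^p_{loc}$. Let $S$ be nondecreasing, Lipschitz and piecewise $C^1$. Let $v\in W^{1,q}\cap L^\infty$ and $\partial_zG(x,z)=S(F'(z)+V(x)-v(x))$, with $G(\cdot,1)$ bounded and measurable. Then, in distributions,
$$\frac d{dt}\int G(x,\rho_t)\,dm=-\int\rho_t\,\langle dS(u_t-v),a_t\rangle\,dm .$$

*Proof.* Put $\zeta_t=S(u_t-v)$. By convexity of $G$ in $z$,
$$\int\zeta_t(\rho_{t+\eta}-\rho_t)\le\int\big(G(\rho_{t+\eta})-G(\rho_t)\big)\le\int\zeta_{t+\eta}(\rho_{t+\eta}-\rho_t).$$
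Divide by $\eta$ and use (5). Both outer terms converge in $L^1_{loc}(dt)$ to the claimed expression. $\square$

With $S=\mathrm{id}$ and $v=0$ we obtain
$$\mathcal E(\rho_{t_1})-\mathcal E(\rho_{t_2})=\int_{t_1}^{t_2}\!\!\int\rho\,\langle du,a\rangle\,dm\,dt.\tag{6}$$

**Lemma 4 (Uniqueness).** Any two $H$-flows satisfy $\|\rho_t-\tilde\rho_t\|_1\le\|\rho_0-\tilde\rho_0\|_1$.

*Proof.* Let $S_\eta(r)=\min\{1,r_+/\eta\}$ and define
$$\Phi_\eta(t,s)=\int\!\!\int_{\tilde\rho_s}^{\rho_t}S_\eta\big(F'(z)-F'(\tilde\rho_s)\big)\,dz\,dm,\qquad\tilde\Phi_\eta(t,s)=\int\!\!\int_{\tilde\rho_s}^{\rho_t}S_\eta\big(F'(\rho_t)-F'(z)\big)\,dz\,dm.$$
Both converge boundedly to the continuous function $\Phi(t,s)=\|(\rho_t-\tilde\rho_s)_+\|_1$. On $A_\eta=\{0<u_t-\tilde u_s<\eta\}$ we have $|\rho_t-\tilde\rho_s|\le C\eta$. Apply Lemma 3 in $t$ for a.e. $s$, and in $s$ for a.e. $t$. Since $\partial_\xi H$ is monotone,
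$$\partial_t\Phi_\eta+\partial_s\tilde\Phi_\eta=-\frac1\eta\int_{A_\eta}\langle du_t-d\tilde u_s,\rho_ta_t-\tilde\rho_s\tilde a_s\rangle\,dm\le C\int_{A_\eta}|du_t-d\tilde u_s|\,|\tilde a_s|\,dm.$$
The right side tends to $0$ in $L^1_{loc}(dt\,ds)$ by dominated convergence. Hence $(\partial_t+\partial_s)\Phi\le0$, and $\Phi(t,t)$ is nonincreasing. Now exchange the roles of $\rho$ and $\tilde\rho$. $\square$

## 3 Limits of gradient flows on converging spaces

### 3.1 Converging spaces

Let $(Z,d)$ be a compact metric space carrying probability measures $m_n\rightharpoonup m$, with supports $X_n$ and $X$. We assume that $\sup_{x\in X_n}d(x,X)\to0$, which is measured Gromov–Hausdorff convergence, and that $X$ is a PI space. Potentials $V$ are Lipschitz on $Z$. Lipschitz functions on $X$ are extended to $Z$ with the same constant.

Let $\gamma_n$ be optimal plans for $W_p(m_n,m)$. As in [13], we say that $f_n\in L^1(m_n)$ converges **strongly** to $f\in L^1(m)$ if
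$$\|f_n-f\|_n:=\int|f_n(x)-f(z)|\,d\gamma_n(x,z)\to0.$$
Every $f\in L^1(m)$ is such a limit, and $L^1$ distances converge along strongly convergent sequences. We say that $\varphi_n\in C(X_n)$ converges **uniformly** to $\varphi\in C(X)$ if $\sup_{X_n}|\varphi_n-\varphi|\to0$ for one, and hence every, continuous extension of $\varphi$.

Fix time steps $\tau_n\to0$, and let $h_n$ be the Hopf–Lax density of $(X_n,\tau_n)$. The **scheme** $\rho^n_t$ equals the $k$-th iterate of (JKO) on $X_n$ for $t\in[k\tau_n,(k+1)\tau_n)$.

**Definition 2.** Let $0<\alpha\le1$. The sequence $(X_n,\tau_n)$ is **$\alpha$-coercive** if the following holds along every subsequence. Whenever $u_n\in C(X_n)$ and $\int h_n[u_n]\,dm_n$ are uniformly bounded, a further subsequence converges strongly to some $u\in W^{1,q}(X)$, and along it
$$\liminf\int\psi\,h_n[u_n]\,dm_n\ge\frac\alpha q\int\psi\,|du|^q\,dm\qquad\text{for all }0\le\psi\in C(Z).$$

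**Definition 3.** A Hamiltonian $H$ is the **effective Hamiltonian** of $(X_n,\tau_n)$ if, for all $0\le\psi\in\operatorname{Lip}(Z)$ and $\varphi\in\operatorname{Lip}(X)$, the $\Gamma$-limit of $\int\psi\,h_n[\cdot]\,dm_n$ at $\varphi$ under uniform convergence equals $\int\psi\,H(d\varphi)\,dm$.

### 3.2 Main results

**Theorem 1.** Let $(X_n,\tau_n)$ be $\alpha$-coercive.

1. Every subsequence has a further subsequence with an effective Hamiltonian $H$, and $\alpha|\xi|^q/q\le H\le|\xi|^q/q$.
2. Let $H$ be the effective Hamiltonian. For every energy there is an $L^1$-contraction semigroup $S^H_t$ on densities such that
$$\rho_0^n\to\rho_0\text{ strongly}\quad\Longrightarrow\quad\sup_{t\le T}\|\rho^n_t-S_t^H\rho_0\|_n\to0\quad\text{for all }T.$$
For regular $\rho_0$, the curve $S^H_t\rho_0$ is the unique $H$-flow starting at $\rho_0$.
3. These semigroups determine $H$. Hence the schemes converge for all energies and data if and only if the whole sequence has an effective Hamiltonian. They converge to the $W_p$ gradient flows of $X$ if and only if the sequence is $1$-coercive.

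**Theorem 2.**

1. If the $X_n$ are PI spaces with common constants, then $(X_n,\tau_n)$ is $\alpha$-coercive for some $\alpha>0$, for every choice of $\tau_n\to0$.
2. If $W_p(m_n,m)/\tau_n\to0$, then $(X_n,\tau_n)$ is $1$-coercive. No further assumption on $X_n$ is needed.

**Remark 1.** The second criterion extends the mesh condition of [17] from grids to arbitrary spaces. It also applies to $X_n=X$. The $W_p$ gradient flow of Section 2.4 is therefore the limit of (JKO) on $X$.

### 3.3 Existence of an effective Hamiltonian

In (1) and (2), the density $h$ is weighted by the unknown $\rho$, which will converge only in $L^1$. Since $h_n$ may concentrate, we need more than Definition 3.

Call a sequence $\theta_n\in C(X_n)$ **tame** if $\sup_n\int h_n[\theta_n/K]\,dm_n<\infty$ for some $K>0$. By Lemma 1(1), fixed Lipschitz functions are tame. So are sums of tame sequences and nondecreasing Lipschitz functions of them. A **weight** is a tame, nonnegative, uniformly bounded sequence $\rho_n$ that converges strongly to some $\rho$.

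**Proposition 1.** Let $(X_n,\tau_n)$ be $\alpha$-coercive. There are a subsequence and a Hamiltonian $H\ge\alpha|\xi|^q/q$ such that the following holds along it and along any further subsequence.

- **(Γ1)** Every $\varphi\in\operatorname{Lip}(X)$ is a uniform limit of functions $\varphi_n$ with $\int\rho_nh_n[\varphi_n]\,dm_n\to\int\rho H(d\varphi)\,dm$ for all weights.
- **(Γ2)** If $u_n\in C(X_n)$ converges strongly to $u\in W^{1,q}(X)$, then $\liminf\int\rho_nh_n[u_n]\,dm_n\ge\int\rho H(du)\,dm$ for all weights.

*Proof.* Let $\Psi\ni1$ be a countable family of Lipschitz functions that is dense in $C(Z;[0,1])$. Since $C(Z)$ is separable, we can pass to a subsequence along which $\int\psi\,h_n[\cdot]\,dm_n$ has a $\Gamma$-limit $D(\cdot\,;\psi)$ for every $\psi\in\Psi$ [7, Theorem 8.5]. This limit is convex and lower semicontinuous. By Tietze's theorem it depends only on restrictions to $X$.

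For $L$-Lipschitz $\varphi$ we have $D(\varphi;\psi)\le\frac{L^q}q\int\psi\,dm$. Fix a recovery sequence $\varphi_n$ for $D(\varphi;1)$.

*Step 1: recovery sequences are locally minimal.* Let $\varphi_n'\to\varphi$ uniformly. Let $0\le\theta_n\le1$, and suppose that $\theta_n$ or $1-\theta_n$ is tame. We claim that
$$\liminf\int\theta_n\big(h_n[\varphi_n']-h_n[\varphi_n]\big)\,dm_n\ge0.\tag{7}$$
Put $\eta_n=2\sup|\varphi_n'-\varphi_n|$. Adding a constant to $\varphi_n'$, we can arrange $0\le\varphi_n'-\varphi_n\le\eta_n$ in the first case and $0\le\varphi_n-\varphi_n'\le\eta_n$ in the second. The functions
$$w_n=\frac{\theta_n\varphi_n'+(1-\theta_n)\varphi_n}{1+K\eta_n}$$
converge uniformly to $\varphi$. By Lemma 1(2),
$$\int h_n[w_n]\,dm_n\le\int h_n[\varphi_n]\,dm_n+\int\theta_n\big(h_n[\varphi_n']-h_n[\varphi_n]\big)\,dm_n+O(\eta_n).$$
The lower limit of the left side is at least $D(\varphi;1)=\lim\int h_n[\varphi_n]\,dm_n$. This proves (7).

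*Step 2: limit densities.* Apply (7) with $\theta_n=\psi\in\Psi$ and a recovery sequence $\varphi_n'$ for $D(\varphi;\psi)$. It gives $\int\psi\,h_n[\varphi_n]\,dm_n\to D(\varphi;\psi)$. Thus $h_n[\varphi_n]m_n\rightharpoonup g[\varphi]\,m$ with $0\le g[\varphi]\le L^q/q$. The map $g$ is convex in the a.e. sense, and coercivity gives $g[\varphi]\ge\alpha|d\varphi|^q/q$.

Suppose that $\varphi|_X$ is $L'$-Lipschitz on a closed ball. It then has a continuous extension $\varphi'$ that is $L'$-Lipschitz on the same ball of $Z$. By the finite range in Lemma 1(1), $h_n[\varphi']\le L'^q/q$ on any smaller concentric ball for large $n$. Using (7) with $\varphi'_n=\varphi'$ and countably many balls, we get $g[\varphi]\le(\operatorname{lip}_a\varphi)^q/q$.

Next take $\varphi^j\to\varphi$ as in (S4), and choose $\eta_j\to0$ with $m(|\varphi^j-\varphi|\ge\eta_j)\to0$. The medians of $\varphi-\eta_j$, $\varphi^j$ and $\varphi+\eta_j$ converge uniformly to $\varphi$. Their asymptotic Lipschitz constants are at most $\operatorname{lip}_a\varphi^j+L\mathbf 1_{\{|\varphi^j-\varphi|\ge\eta_j\}}$. Lower semicontinuity of $D$ now yields
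$$g[\varphi]\le|d\varphi|^q/q.$$

*Step 3: integral representation.* For Lipschitz $\varphi,\varphi'$ and rational $t\in(0,1)$, convexity gives, a.e.,
$$g[\varphi]\le(1-t)g[\varphi']+t\,g\Big[\varphi'+\frac{\varphi-\varphi'}t\Big]\le g[\varphi']+\frac tq\Big(|d\varphi'|+\frac{|d\varphi-d\varphi'|}t\Big)^q.$$
Optimizing $t$ pointwise, we obtain
$$|g[\varphi]-g[\varphi']|\le C\big(|d\varphi|+|d\varphi'|\big)^{q-1}|d\varphi-d\varphi'|.$$
For $x\in U_i$ and rational $\xi$, put $H(x,\xi)=g[\xi\cdot f_i](x)$. Outside one null set this extends continuously to a Hamiltonian. The last estimate shows that $g[\varphi]=H(d\varphi)$ a.e. for all Lipschitz $\varphi$.

*Step 4: weights.* Let $\psi\in\operatorname{Lip}(Z)$ and $M\ge\sup|\rho_n-\psi|$. Both $(\rho_n-\psi)_+/M$ and $1-(\psi-\rho_n)_+/M$ are tame. Two applications of (7) with $\varphi_n'=\varphi$ give
$$\limsup\int|\rho_n-\psi|\,h_n[\varphi_n]\,dm_n\le\frac{L^q}q\|\rho-\psi\|_1.$$
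Letting $\psi\to\rho$ in $L^1(m)$ proves (Γ1). Now let $M\ge\sup\rho_n$. Then (7) with $\theta_n=\rho_n/M$ proves (Γ2) whenever $u$ is Lipschitz and the convergence is uniform.

For general $u$, take an $L$-Lipschitz function $\varphi$ from (S3). Choose $\eta_n\to0$ so slowly that $\tau_nL^q/q\le\eta_n/2$ and
$$\limsup m_n(|u_n-\varphi|>\eta_n/2)\le m(u\ne\varphi).$$
The truncations $\tilde u_n$ of Lemma 1(3) converge uniformly to $\varphi$. Hence
$$\liminf\int\rho_nh_n[u_n]\,dm_n\ge\int_{\{u=\varphi\}}\rho H(du)\,dm-\frac{M L^q}q\,m(u\ne\varphi),$$
and (S3) concludes the proof. $\square$

### 3.4 Convergence of the schemes

*Proof of Theorem 1.* Part 1 follows from Proposition 1 with the weights $\rho_n=\psi$. For part 2, it suffices to argue along a subsequence on which (Γ1) and (Γ2) hold. Write $u^n_t=F'(\rho^n_t)+V$. For uniformly regular data, summing (2) gives
$$\int_{\tau_n}^\infty\!\int h_n[u^n_t]\,dm_n\,dt\le C.\tag{8}$$

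*Step 1: compactness.* We show that a further subsequence of $\rho_t^n$ converges strongly, locally uniformly in $t$, to a continuous curve $\rho_t$. By (3) and a diagonal argument, we may assume that $\rho_0^n$ is the restriction of a positive Lipschitz function on $Z$. Then (4) and (3) give
$$\|\rho^n_t-\rho^n_{t'}\|_{L^1(m_n)}\le C(|t-t'|+\tau_n)^{1/2}.$$
Given $t$ and $\eta>0$, (8) provides times $t_n\in[t+\eta,t+2\eta]$ with $\int h_n[u^n_{t_n}]\,dm_n\le C/\eta$ for large $n$. By coercivity, $\rho^n_{t_n}$ has a strongly convergent subsequence, and it lies within $C\eta^{1/2}$ of $\rho^n_t$. A diagonal argument over $\eta=1/j$ and rational $t$, together with the equicontinuity, proves the claim.

*Step 2: a variational inequality.* Let $\rho_0$ be regular. By (3), we may assume that the $\rho_0^n$ have the same bounds. Take $\varphi\in\operatorname{Lip}(X)$ and $\varphi_n$ as in (Γ1). For $0<t_1<t_2$, put $t_i^n=\tau_n\lfloor t_i/\tau_n\rfloor$. Combining (1) and (2) and summing over the steps gives
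$$\mathcal E_n(\rho^n_{t_2})-\mathcal E_n(\rho^n_{t_1})+\int\varphi_n(\rho^n_{t_1}-\rho^n_{t_2})\,dm_n\le\int_{t_1^n}^{t_2^n}\!\!\int\rho^n_t\big(h_n[\varphi_n]-h_n[u^n_{t+\tau_n}]\big)\,dm_n\,dt.$$
The left side converges, by Step 1 and the uniform bounds.

Since $\rho^n_t=b(u^n_t-V)$, Lemma 1(1) gives $h_n[\rho^n_t/K]\le h_n[u^n_t]+C$ for a fixed $K$. By convexity and (8), the sequence $\int_{t_1^n}^{t_2^n}\rho^n_t\,dt$ is a weight. So (Γ1) applies to the first term on the right.

For the second term, fix $\eta>0$ and consider
$$I_n(t)=\int\rho^n_t\,h_n[u^n_{t+\tau_n}]\,dm_n+\eta\int h_n[u^n_t]\,dm_n.$$
By (8) and Fatou's lemma, $\liminf I_n(t)$ is finite for a.e. $t$. Along a subsequence attaining it, $\rho^n_t$ is a weight, and coercivity gives $u_t\in W^{1,q}$. Thus (Γ2) yields $\liminf I_n(t)\ge\int\rho_tH(du_t)\,dm$. We integrate using Fatou's lemma and let $\eta\to0$, which (8) permits. The result is
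$$\mathcal E(\rho_{t_2})-\mathcal E(\rho_{t_1})+\int\varphi(\rho_{t_1}-\rho_{t_2})\,dm\le\int_{t_1}^{t_2}\!\!\int\rho_t\big(H(d\varphi)-H(du_t)\big)\,dm\,dt.\tag{9}$$
By continuity this extends to $t_1=0$. In particular, $u\in L^q_{loc}([0,\infty);W^{1,q})$.

*Step 3: the equation.* We work on $[0,1]$; the other unit intervals are identical. For a step function $\varphi$ with Lipschitz values $\varphi_i$ on $[t_i,t_{i+1})$, put
$$\mathcal L(\varphi)=\sum_i\int\varphi_i(\rho_{t_i}-\rho_{t_{i+1}})\,dm.$$
For $L^q$ fields $\xi$, put $I(\xi)=\int_0^1\!\int\rho H(\xi)\,dm\,dt$. By (9), $\mathcal L(\varphi)$ is at most the value at $\xi=d\varphi$ of the continuous convex functional
$$\xi\mapsto I(\xi)-I(du)+\mathcal E(\rho_0)-\mathcal E(\rho_1).$$
In particular, $\mathcal L$ vanishes when $d\varphi=0$, so it depends only on $d\varphi$. The Hahn–Banach theorem extends $\mathcal L$ to a linear functional on all $L^q$ fields with the same bound. The extension is continuous, so it has the form $\iint\rho\langle\xi,a\rangle$ with $a\in L^p$. This proves (5).

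Substituting (6) into the bound gives
$$\iint\rho\,\langle\xi-du,a\rangle\le I(\xi)-I(du)\qquad\text{for all }\xi.$$
Varying $\xi$ on arbitrary measurable sets shows that $a\in\partial_\xi H(du)$ a.e. Hence $\rho$ is an $H$-flow.

By Lemma 4, the limit does not depend on the subsequence, and it defines a contraction semigroup on regular densities. These are dense, so (3) extends both the semigroup and the convergence to all densities.

*Step 4: the flows determine $H$.* Let $\varphi$ and $\rho_0>0$ be Lipschitz, and let $\lambda\in\mathbb R$. Take $F(z)=z\log z$ and $V=\lambda\varphi-F'(\rho_0)$, so that $u_0=\lambda\varphi$. The function $A(\lambda)=\int\rho_0H(\lambda\,d\varphi)\,dm$ is convex, and $A(0)=0$.

Convexity of $\mathcal E$ and (9), tested with $\lambda'\varphi$, give
$$(\lambda'-\lambda)\int\varphi(\rho_0-\rho_T)\,dm\le\int_0^T\!\!\int\rho_t\big(H(\lambda'd\varphi)-H(du_t)\big)\,dm\,dt.$$
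Weak lower semicontinuity in $W^{1,q}$, with Egorov's theorem for the factor $\rho_t$, shows that $\liminf_{t\to0}\int\rho_tH(du_t)\,dm\ge A(\lambda)$. Therefore
$$\lim_{T\to0}\frac1T\int\varphi(\rho_0-\rho_T)\,dm=A'(\lambda)$$
wherever $A$ is differentiable. The flows thus determine $\int\rho_0H(d\varphi)\,dm$ for all $\rho_0$ and $\varphi$, and hence $H$.

Consequently, if the schemes converge, all subsequential effective Hamiltonians coincide, and the whole sequence $\Gamma$-converges. If this Hamiltonian is $|\xi|^q/q$, then (Γ2) gives $1$-coercivity. The converse statements follow from parts 1 and 2. $\square$

### 3.5 Criteria for coercivity

*Proof of Theorem 2.* Let $|u_n|\le M$ and $\int h_n[u_n]\,dm_n\le C$.

*Part 1.* Let $w_n$ be the regularization of Lemma 1(4), so that $\|u_n-w_n\|_1\le C\tau_n$. Pass to a subsequence with $\mu_n:=h_n[u_n]m_n\rightharpoonup\mu$.

For $r=1/j$, take a maximal $r$-separated set $\{z_i\}\subset X$ and put $B_i=B(z_i,3r)$. Take a $C/r$-Lipschitz partition of unity $\chi_i$ on the $r$-neighbourhood of $X$, subordinate to these balls. Fixed dilates of the $B_i$ have bounded overlap.

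Let $\bar w^n_i$ be the $m_n$-mean of $w_n$ on $B_i$. For large $n$, the doubling and Poincaré inequalities on $X_n$ give
$$\Big\|w_n-\sum_i\bar w^n_i\chi_i\Big\|_{L^1(m_n)}\le Cr,\qquad|\bar w^n_i-\bar w^n_k|^q\,m_n(B_i)\le Cr^q\mu_n(CB_i)\quad\text{if }B_i\cap B_k\ne\emptyset.$$
Pass to a subsequence with $\bar w^n_i\to\bar w_i$ for all $i$ and $r$, and put $u^r=\sum_i\bar w_i\chi_i$.

The first estimate shows that $u^r$ converges in $L^1(m)$ to some $u$ as $r\to0$, and that $u_n\to u$ strongly. The second gives
$$\limsup_{r\to0}\int\psi\,(\operatorname{lip}u^r)^q\,dm\le C\int\psi\,d\mu\qquad\text{for }0\le\psi\in C(Z).$$
By (S2), $u\in W^{1,q}$ and $\int\psi|du|^q\,dm\le C\int\psi\,d\mu$, with $C$ depending only on the PI constants.

*Part 2.* Write $\tau=\tau_n$ and $\delta=W_p(m_n,m)$, and disintegrate $\gamma_n=\int\gamma^z\,dm(z)$. Let $\bar u(z)$, $\bar h(z)$ and $e(z)$ be the $\gamma^z$-means of $u_n$, $h_n[u_n]$ and $d(\cdot,z)^p$. Then $\int e\,dm=\delta^p$. We have
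$$u_n(x)-u_n(y)\le\tau h_n[u_n](x)+c_\tau(x,y).\tag{10}$$
Integrating this and its transpose against $\gamma^z\otimes\gamma^z$ gives $\|u_n-\bar u\|_n\le C\tau+C\tau^{1-p}\delta^p\to0$.

Fix $\eta>0$ and put $\tau'=\tau/(1+\eta)$. By the triangle inequality,
$$c_\tau(x,y)\le c_{\tau'}(z,z')+C_\eta\tau^{1-p}\big(d(x,z)^p+d(y,z')^p\big).$$
Integrate (10) against $\gamma^z\otimes\gamma^{z'}$ and put $v=\min\{M,\bar u+C_\eta\tau^{1-p}e\}$. We obtain
$$v(z)-v(z')-c_{\tau'}(z,z')\le\tau\big(\bar h+2C_\eta\tau^{-p}e\big)(z).$$
Lemma 1(4), applied on $X$ with step $\tau'$, yields uniformly bounded Lipschitz functions $w_n$ with $\|w_n-\bar u\|_1\to0$ and
$$\frac{(\operatorname{lip}w_n)^q}{q}\le(1+\eta)\big(\bar h+2C_\eta\tau^{-p}e\big).$$
The last term tends to $0$ in $L^1$, because $\delta/\tau\to0$. By (S2), a subsequence of $u_n$ converges strongly to some $u\in W^{1,q}$, and
$$\frac1q\int\psi|du|^q\,dm\le(1+\eta)\liminf\int\psi\,\bar h\,dm\qquad\text{for every }\eta>0.$$
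It remains to compare $\bar h$ with $h_n[u_n]$. Since $h_n[u_n]\le2M/\tau$, its $\gamma_n$-integral over $\{d(x,z)>r\}$ is at most $2M\delta^p/(\tau r^p)$, which tends to $0$ for each $r>0$. Uniform continuity of $\psi$ therefore gives $\int\psi\bar h\,dm-\int\psi\,h_n[u_n]\,dm_n\to0$. Let $\eta\to0$. $\square$

## 4 Zero-width limit of gas networks

### 4.1 Three-dimensional networks

Let $\mathsf G\subset\mathbb R^3$ be a finite connected union of segments that meet only at endpoints, with path distance $d_{\mathsf G}$ and normalized length $m$. As in [5], let $\mathcal N_\varepsilon=\mathsf G+\overline B_\varepsilon$. We equip it with the intrinsic distance $d_\varepsilon$ and normalized volume $m_\varepsilon$.

For small $\varepsilon$, the network consists of disjoint cylinders around the edges, shortened by $O(\varepsilon)$ at each end, and of junctions $\mathsf v+\varepsilon J_{\mathsf v}$. Each $J_{\mathsf v}$ is a fixed finite union of convex bodies containing the unit ball, and hence a Lipschitz domain.

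Let $P_\varepsilon$ collapse each junction to its vertex and map each cylinder onto its whole edge, affinely in the axial coordinate $s$. This map is $(1+C\varepsilon)$-Lipschitz and moves points by at most $C\varepsilon$. Thus
$$|d_\varepsilon(x,y)-d_{\mathsf G}(P_\varepsilon x,P_\varepsilon y)|\le C\varepsilon.\tag{11}$$
Given $\varepsilon_n\to0$, take the disjoint union of $\mathsf G$ and the $\mathcal N_{\varepsilon_n}$, and place each $x$ at distance $C\varepsilon_n$ from $P_{\varepsilon_n}x$. This produces a space $Z$ as in Section 3.1, on which Lipschitz functions of $\mathbb R^3$ are Lipschitz. We drop the index $n$ from now on.

### 4.2 Convergence to the Kirchhoff model

**Theorem 3.** For any $\tau\to0$ and $\varepsilon\to0$, the sequence $(\mathcal N_\varepsilon,\tau)$ is $1$-coercive. Hence, for every energy and all strongly convergent data, the JKO schemes on $\mathcal N_\varepsilon$ converge strongly and locally uniformly in time to the $W_p$ gradient flow on $\mathsf G$. So do the $W_p$ gradient flows on $\mathcal N_\varepsilon$. For $p=3$, the limit is (ISO3) with Kirchhoff conditions.

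*Proof.* Let $u_\varepsilon$ be as in Definition 2, and let $w$ be its regularization from Lemma 1(4). Then $|\nabla w|^q\le q\,h[u_\varepsilon]$ a.e., so $\int|\nabla w|^q\,dx\le C\varepsilon^2$.

On each cylinder, let $\bar w(s)$ be the cross-sectional mean of $w$. The Poincaré inequality in the disc shows that $w-\bar w\to0$ in $L^1(m_\varepsilon)$. By Jensen's inequality, $|\bar w'|^q$ is at most the cross-sectional mean of $|\nabla w|^q$. A subsequence of $\bar w$ therefore converges on each edge, uniformly and weakly in $W^{1,q}$, to a function $u$ that satisfies the inequality of Definition 2 with $\alpha=1$. The junctions have vanishing measure, so $u_\varepsilon\to u$ strongly.

Let $\bar w_{\mathsf e}$ and $\bar w_{\mathsf e'}$ be the means over two end discs of a junction. The trace and Poincaré inequalities on $J_{\mathsf v}$ give, after scaling,
$$|\bar w_{\mathsf e}-\bar w_{\mathsf e'}|^q\le C\varepsilon^{q-3}\int|\nabla w|^q\,dx\le C\varepsilon^{q-1}.$$
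Thus $u$ is continuous at the vertices and lies in $W^{1,q}(\mathsf G)$. Theorem 1 now gives the convergence of the schemes.

For the flows, Remark 1 lets us choose $\tau=\tau(\varepsilon)$ so small that the scheme is within $\varepsilon$ of the flow on $\mathcal N_\varepsilon$ up to time $1/\varepsilon$. $\square$

### 4.3 Valves

We now narrow one pipe around an interior point $s=0$ of its edge, giving it the radius $\min\{\varepsilon,r+|s|\}$, where $0\le r=r(\varepsilon)\le\varepsilon$. The axis stays inside the network, so (11) and the convergence of the Wasserstein distances hold for every $r$.

**Theorem 4.** Let $q<3$, fix an energy, and put
$$\Lambda=\frac{(r+\tau^{1/q})^{3-q}}{\varepsilon^2}.$$
The schemes converge to the $W_p$ gradient flow on $\mathsf G$ for all strongly convergent data if and only if $\Lambda\to\infty$. If $\Lambda\to0$ and the valve disconnects $\mathsf G$, then the mass exchanged between the two sides tends to zero on bounded time intervals.

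*Proof.* *Sufficiency.* Suppose $\Lambda\to\infty$. We follow the previous proof, and only need to show that $u(0+)=u(0-)$.

Fix $\eta\in(0,1)$ and put $\ell=\max\{r,\eta\tau^{1/q}\}$, so that $\ell^{q-3}\varepsilon^2\to0$. Let $w^\pm_\ell$ be the mean of $w$ over the part $A^\pm_\ell$ of the pipe where $\ell\le\pm s\le2\ell$.

For $\ell\le\ell'<\varepsilon$, the part $\{\ell'\le\pm s\le4\ell'\}$ of the pipe is convex and has diameter $O(\ell')$. It contains $A^\pm_{\ell'}$ and $A^\pm_{2\ell'}$, both of volume at least $\ell'^3$. The Poincaré inequality gives
$$|w^\pm_{\ell'}-w^\pm_{2\ell'}|^q\le C\ell'^{\,q-3}\varepsilon^2.$$
Since $q<3$, these errors sum geometrically over the dyadic scales from $\ell$ to $\varepsilon$. At scales above $\varepsilon$ we use the uniform convergence of $\bar w$. Hence $w^\pm_\ell\to u(0\pm)$.

If $\ell=r$, apply the Poincaré inequality to the two convex halves of $\{|s|\le2r\}$ and to the cylinder of radius $r$ that joins them. This gives $|w^+_\ell-w^-_\ell|^q\le Cr^{q-3}\varepsilon^2\to0$.

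If $\ell=\eta\tau^{1/q}$, then $c_\tau\le C\eta^p$ on $A^+_\ell\times A^-_\ell$. Averaging (10) and using $|w-u_\varepsilon|\le\tau h[u_\varepsilon]$ gives
$$|w^+_\ell-w^-_\ell|\le C\eta^p+\frac{C\tau\varepsilon^2}{|A^\pm_\ell|}\le C\eta^p+C\eta^{-q}\big(\ell^{q-3}\varepsilon^2+\ell^{q-1}\big).$$
In both cases $|u(0+)-u(0-)|\le C\eta^p$, and $\eta$ is arbitrary.

*Necessity.* Suppose that $\Lambda$ is bounded along a subsequence, and put $R=r+\tau^{1/q}$. Let $\chi$ be a function on $\mathsf G$ that equals $0$ and $1$ on the two sides of the valve near $s=0$ and is Lipschitz elsewhere. Define $\chi_\varepsilon=\chi\circ P_\varepsilon$ away from the valve. Near the valve, let $\chi_\varepsilon$ pass linearly from $0$ to $1$ across $\{|s|\le R\}$.

By Lemma 1(1), $h[2\chi_\varepsilon]$ is at most $CR^{-q}$ on $\{|s|\le CR\}$, a set of volume $O(R^3)$, and is bounded elsewhere. So $\int h[2\chi_\varepsilon]\,dm_\varepsilon\le C(1+\Lambda)$.

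Start the schemes at $b(\lambda+\chi_\varepsilon-V)$, with $\lambda$ so large that these densities are uniformly regular. By (4), the energy decreases by at most $Ct$ up to time $t$. If the limit were the gradient flow on $\mathsf G$, then (6) would give $\int_0^t\!\int|du|^q\,dm\,dt'\le Ct$. Hence $u_{t_j}$ would be bounded in $W^{1,q}(\mathsf G)$ along some $t_j\to0$. This is impossible, because $u_0=\lambda+\chi$ has a jump.

*Closed valves.* Suppose that $\Lambda\to0$ and that the valve disconnects $\mathsf G$. Take for $\chi$ the indicator of one side. Then $\int h[\pm\lambda\chi_\varepsilon]\,dm_\varepsilon\le C_\lambda\Lambda$ for every $\lambda>0$. For uniformly regular data, summing (1) and (2) gives
$$\lambda\Big|\int\chi_\varepsilon(\rho^\varepsilon_t-\rho^\varepsilon_0)\,dm_\varepsilon\Big|\le C+C_\lambda\Lambda t.$$
Let $\varepsilon\to0$ and then $\lambda\to\infty$. General data follow from (3). $\square$

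**Remark 2.** For (ISO3) we have $q=3/2$, and the condition reads $r^{3/2}+\tau\gg\varepsilon^2$. The time step thus acts as an additional opening. A valve closed to a single point blocks the flow if $\tau\ll\varepsilon^2$, and the scheme ignores it if $\tau\gg\varepsilon^2$. We do not identify the junction law for $\Lambda$ of order one, and we do not treat mass storage at vertices.

## 5 Illustration: a corrugated pipe

We finish with an example in which $H$ can be computed in every regime. Let $f$ be smooth, positive, $1$-periodic and not constant. Put $\Omega=\{(s,y)\in\mathbb R\times\mathbb R^2:|y|\le f(s)\}$, and let $m_Y$ be the normalized volume of the cell $Y=\Omega/\mathbb Ze_1$.

For $\varepsilon=1/n$, consider $X_n=\varepsilon\Omega\cap\{0\le s\le1\}$ with its intrinsic distance and normalized volume. It contains its axis, so (11) holds with the limit $X=[0,1]$. Coupling each cell with its piece of the axis gives $W_p(m_n,m)\le C\varepsilon$.

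Let $h_\kappa$ be the Hopf–Lax density of $\Omega$ with step $\kappa\in(0,\infty)$. With infima over periodic functions $\chi$, continuous in the second formula and of class $W^{1,q}$ in the first, define
$$H_0(\xi)=\inf_\chi\int_Y\frac{|\xi e_1+\nabla\chi|^q}q\,dm_Y,\qquad H_\kappa(\xi)=\inf_\chi\int_Yh_\kappa[\xi s+\chi]\,dm_Y,\qquad H_\infty(\xi)=\frac{|\xi|^q}q.$$
The first is the classical cell problem. The second is dual to a transport problem from $m_Y$ to itself, of the kind studied on the torus by Wolansky [25].

**Theorem 5.** The sequence $(X_n,\tau_n)$ is coercive. If $\tau_n/\varepsilon\to\kappa\in[0,\infty]$, its effective Hamiltonian is $H_\kappa$. Moreover, $H_0(\xi)=\beta_0|\xi|^q/q$ with $0<\beta_0<1$, and for $0<\kappa<\infty$,
$$H_\kappa(\xi)=\beta\big(\kappa|\xi|^{q-1}\big)\frac{|\xi|^q}q,\qquad\text{where }\beta(0+)=\beta_0\text{ and }\beta(\infty)=1.$$
In particular, the $H_\kappa$ are pairwise distinct, and they are not $q$-homogeneous for $0<\kappa<\infty$.

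*Proof.* *Coercivity.* Let $\bar w_j$ be the mean over the $j$-th cell of the regularization from Lemma 1(4). By the Poincaré inequality, $\varepsilon^{1-q}|\bar w_{j+1}-\bar w_j|^q$ is at most a constant times $\int h_n[u_n]\,dm_n$ over the two cells. The same inequality shows that the piecewise linear interpolant of the $\bar w_j$ is asymptotic to $u_n$ in $L^1$. This proves coercivity.

The case $\kappa=\infty$ follows from Theorem 2. Otherwise, let $H$ be the effective Hamiltonian of a subsequence, and take $0\le\psi\in C^1_c(0,1)$.

*Upper bound.* The functions $\varphi_n(x)=\varepsilon(\xi s+\chi)(x/\varepsilon)$ converge uniformly to $\xi s$. On the support of $\psi$ and for large $n$, they satisfy
$$h_n[\varphi_n](x)=h_{\tau_n/\varepsilon}[\xi s+\chi](x/\varepsilon).$$
For $\kappa>0$, periodic averaging gives $H\le H_\kappa$. For $\kappa=0$, take $\chi$ smooth and use the bounded convergence in $\limsup_{\kappa'\to0}h_{\kappa'}[u]\le|\nabla u|^q/q$.

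*Lower bound for $\kappa>0$.* On $Y\times Y$, consider the continuous cost
$$k(x,y)=\min_{j\in\mathbb Z}\big\{c_\kappa(x,y+je_1)-\xi\,(s(x)-s(y)-j)\big\}.$$
Kantorovich duality gives
$$\kappa H_\kappa(\xi)=-\min_{\pi\in\Pi(m_Y,m_Y)}\int k\,d\pi.\tag{12}$$
Lift an optimal $\pi$ periodically to $\Omega\times\Omega$, using a measurable choice of the minimizing $j$, and rescale it by $\varepsilon$. The resulting measure $\pi_n$ moves points by $O(\varepsilon)$, and both its marginals equal $m_n$ away from the ends.

If $\varphi_n=\xi s+\zeta_n$ with $\zeta_n\to0$ uniformly, then
$$\int\psi\,h_n[\varphi_n]\,dm_n\ge\int\psi(x)\,\frac{\xi(s(x)-s(y))-c_{\tau_n}(x,y)}{\tau_n}\,d\pi_n+\int\psi(x)\,\frac{\zeta_n(x)-\zeta_n(y)}{\tau_n}\,d\pi_n.$$
By (12), the first term tends to $H_\kappa(\xi)\int\psi\,ds$. Since the marginals agree, the second equals $\tau_n^{-1}\int(\psi(y)-\psi(x))\zeta_n(y)\,d\pi_n$, which tends to $0$. Hence $H=H_\kappa$.

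*Lower bound for $\kappa=0$.* Let $\chi$ minimize $H_0(\xi)$, and put $\sigma=|\xi e_1+\nabla\chi|^{q-2}(\xi e_1+\nabla\chi)$. This field is divergence free and has zero normal trace. If $\varphi_n\to\xi s$ uniformly, then so do the regularizations $w_n$, and
$$h_n[\varphi_n]\ge\frac{|\nabla w_n|^q}q\ge\sigma(x/\varepsilon)\cdot\nabla w_n-\frac{|\sigma(x/\varepsilon)|^p}p.$$
Multiply by $\psi$ and integrate. An integration by parts replaces $\nabla w_n$ by $\xi e_1$ up to a vanishing error. Therefore
$$H(\cdot,\xi)\ge\int_Y\Big(\sigma\cdot\xi e_1-\frac{|\sigma|^p}p\Big)\,dm_Y=H_0(\xi).$$
This argument holds for any $\tau_n$, so it also shows that $H_\kappa\ge H_0$.

*The function $\beta$.* The function $H_0$ is even and $q$-homogeneous, and $\beta_0>0$ by coercivity. If $\beta_0=1$, then $\chi=0$ would be a minimizer. Then $e_1$ would be tangent to $\partial\Omega$, and $f$ would be constant.

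Exchanging $x$ and $y$ in (12) shows that $H_\kappa$ is even. The identity $h_\kappa[\lambda u]=\lambda^qh_{\kappa\lambda^{q-1}}[u]$ for $\lambda>0$ gives the stated formula, with $\beta(\kappa)=qH_\kappa(1)\le1$. Smooth test functions $\chi$ and the bound $H_\kappa\ge H_0$ give $\beta(0+)=\beta_0$.

Finally, in (12) take the plan that translates by $j=\lfloor\kappa\rfloor$ periods. It gives
$$H_\kappa(1)\ge\frac j\kappa-\frac{(j+C)^p}{p\kappa^p}\longrightarrow\frac1q\qquad(\kappa\to\infty).$$
As $\beta$ has different limits at $0$ and $\infty$, it is not invariant under any nontrivial dilation. This proves the last assertion. $\square$

**Remark 3.** For $\tau_n=\kappa\varepsilon$ we have $W_p(m_n,m)/\tau_n\le C/\kappa$, yet by Theorem 1(3) the limit differs from the gradient flow of $[0,1]$. The condition in Theorem 2(2) therefore cannot be replaced by smallness of this ratio.

For $p=2$, $F=\rho\log\rho$ and $V=0$, the regimes $\tau_n\ll\varepsilon$ and $\tau_n\gg\varepsilon$ give heat equations with diffusivities $\beta_0$ and $1$. Each intermediate regime gives the nonlinear equation $\partial_t\rho=\partial_s\big(\rho\,\partial H_\kappa(\partial_s\log\rho)\big)$.

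## References

1. Alt, H.W., Luckhaus, S.: Quasilinear elliptic-parabolic differential equations. Math. Z. **183**, 311–341 (1983)
2. Ambrosio, L., Gigli, N., Savaré, G.: Density of Lipschitz functions and equivalence of weak gradients in metric measure spaces. Rev. Mat. Iberoam. **29**, 969–996 (2013)
3. Ambrosio, L., Gigli, N., Savaré, G.: Calculus and heat flow in metric measure spaces and applications to spaces with Ricci bounds from below. Invent. Math. **195**, 289–391 (2014)
4. Braides, A.: Local Minimization, Variational Evolution and Γ-Convergence. Springer (2014)
5. Burger, M., Fazeny, A., Mordant, G., Pietschmann, J.F.: $p$-Wasserstein distances on networks and 3D to 1D convergence. arXiv:2601.14457 (2026)
6. Cheeger, J.: Differentiability of Lipschitz functions on metric measure spaces. Geom. Funct. Anal. **9**, 428–517 (1999)
7. Dal Maso, G.: An Introduction to Γ-Convergence. Birkhäuser (1993)
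8. Deng, Y., Gao, Y., Wang, L.: Homogenization of time-discrete gradient flows. arXiv:2607.25206 (2026)
9. Erbar, M., Forkert, D., Maas, J., Mugnolo, D.: Gradient flow formulation of diffusion equations in the Wasserstein space over a metric graph. Netw. Heterog. Media **17**, 687–717 (2022)
10. Fazeny, A., Burger, M., Pietschmann, J.F.: Optimal transport on gas networks. European J. Appl. Math. (2025) doi: 10.1017/S0956792525000051
11. Freidlin, M.I., Wentzell, A.D.: Diffusion processes on graphs and the averaging principle. Ann. Probab. **21**, 2215–2245 (1993)
12. Gao, Y., Yip, N.K.: Homogenization of Wasserstein gradient flows. arXiv:2312.01584 (2023)
13. García Trillos, N., Slepčev, D.: Continuum limit of total variation on point clouds. Arch. Ration. Mech. Anal. **220**, 193–241 (2016)
14. Gigli, N.: On the heat flow on metric measure spaces: existence, uniqueness and stability. Calc. Var. Partial Differential Equations **39**, 101–120 (2010)
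15. Gigli, N., Mondino, A., Savaré, G.: Convergence of pointed non-compact metric measure spaces and stability of Ricci curvature bounds and heat flows. Proc. Lond. Math. Soc. **111**, 1071–1129 (2015)
16. Heinonen, J., Koskela, P., Shanmugalingam, N., Tyson, J.T.: Sobolev Spaces on Metric Measure Spaces. Cambridge University Press (2015)
17. Hraivoronska, A., Santambrogio, F.: Convergence of the fully discrete JKO scheme. arXiv:2504.13513 (2025)
18. Jacobs, M., Kim, I., Tong, J.: The $L^1$-contraction principle in optimal transport. Ann. Sc. Norm. Super. Pisa Cl. Sci. **23** (2022)
19. Jordan, R., Kinderlehrer, D., Otto, F.: The variational formulation of the Fokker–Planck equation. SIAM J. Math. Anal. **29**, 1–17 (1998)
20. Léger, F., Sylvestre, M.: A comparison principle for variational problems: with application to optimal transport. arXiv:2506.18884 (2025)
21. Mazón, J.M., Toledo, J.: Doubly nonlinear diffusion equations on metric graphs. arXiv:2604.12589 (2026)
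22. Otto, F.: $L^1$-contraction and uniqueness for quasilinear elliptic-parabolic equations. J. Differential Equations **131**, 20–38 (1996)
23. Sandier, E., Serfaty, S.: Gamma-convergence of gradient flows with applications to Ginzburg–Landau. Comm. Pure Appl. Math. **57**, 1627–1672 (2004)
24. Villani, C.: Optimal Transport: Old and New. Springer (2009)
25. Wolansky, G.: Minimizers of Dirichlet functionals on the $n$-torus and the weak KAM theory. Ann. Inst. H. Poincaré Anal. Non Linéaire **26**, 521–545 (2009)
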